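\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}[subsection]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DP}{\mathrm{DP}}

\title{Consistency of $\theta$-augmented Bayesian inference with unbounded weights and growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\theta$-augmented model reweights a nonparametric proposal so that a functional parameter receives a prescribed marginal prior. The existing consistency theorem needs a dominated proposal, a bounded weighting function and a parameter of fixed dimension. We remove all three requirements for Dirichlet process proposals and smooth bounded estimating equations, and we obtain a contraction rate. For $d$ parameters in the usual isotropic scaling, the resulting condition for consistency is $d^{3/2}\log n=o(n)$. We show that neither the rate nor this condition can be improved in general. For a normal mean with a normal base distribution and a locally flat prior, we locate the loss of consistency exactly, at $d\approx1.81\,n^{2/3}(\log n)^{1/3}$. The proposal itself remains consistent whenever $d=o(n)$.

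\textit{Keywords:} Bayesian; Dirichlet process; Functional parameter; Growing dimension; Semiparametric.
\end{abstract}

\section{Introduction}
This paper studies Bayesian inference for a functional $\theta(F)\in\R^d$ of the distribution $F$ of independent observations, when $F$ is modelled nonparametrically and $\theta$ must have a given subjective prior. A convenient nonparametric prior induces its own distribution for $\theta$. The subjective prior can be restored by multiplying the nonparametric prior by $m(\theta(F))$, where $m$ is the ratio of the subjective density to the induced one. This is the marginally specified prior of \cite{KHD} and the $\theta$-augmented model of \cite{MS}, whose terminology we use.

\cite{MS} show that consistency passes from a dominated proposal to the augmented model when $m$ is bounded. They leave undominated proposals and high-dimensional parameters for further research. Boundedness is hard to check, because the induced density is rarely known. It also says little in high dimension, where the ratio of two densities typically varies by a factor exponential in $d$.

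The closest later work is \cite{LLLJ}. They derive the same posterior for a Dirichlet process by disintegration, without domination, and prove asymptotic normality in fixed dimension. Their general theorem assumes a local expansion of the marginal likelihood of $\theta$ and its uniform exponential decay away from the truth. \cite{BSS} construct related priors on a finite support. The theory of the unweighted Dirichlet posterior includes limits of Laplace transforms \citep{RV} and sharp deviation bounds \citep{BMNTV}. Such results control tail probabilities, whereas an arbitrary weight requires control of the ratio of the posterior density of $\theta$ to its prior density. Growing dimension has been treated for quasi-posteriors \citep{BC}, where the criterion function is explicit.

We bound this density ratio directly, for every base distribution, in Section~\ref{sec:theory}, and deduce a contraction rate in growing dimension. Section~\ref{sec:critical} shows that the rate is sharp and finds the exact critical dimension in a normal example. In particular, augmentation can destroy the consistency of a proposal when $d$ is far smaller than $n$. The proofs are in the appendices.

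\section{Theory of $\theta$-augmentation with unbounded weights}\label{sec:theory}
\subsection{Posterior distribution without domination}
Let $X_1,\dots,X_n$ be independent with law $F_0$ on a Polish space $\mathcal X$, and put $\theta_0=\theta(F_0)$. Write $Q$ and $Q_n$ for the prior and posterior laws of $\theta$ under the proposal measure $\Pi$. A subjective prior is any probability measure $P\ll Q$. The weighting function is $m=\dd P/\dd Q$, and the augmented prior is $\Pi^\star(\dd F)=m(\theta(F))\Pi(\dd F)$.

The joint law of $F$ and the data under $\Pi^\star$ has density $m(\theta(F))$ with respect to their joint law under $\Pi$. Conditioning on the data gives the augmented posterior of $\theta$,
\begin{equation}\label{eq:post}
Q_n^\star(A)=Z_n^{-1}\int_A m\,\dd Q_n,\qquad Z_n=\int m\,\dd Q_n .
\end{equation}
This elementary step does not use domination. If $m$ is bounded above, and bounded away from zero near $\theta_0$ so that $Z_n$ is controlled, then \eqref{eq:post} transfers consistency from $Q_n$ to $Q_n^\star$ as in \cite{MS}. We shall assume neither bound on $m$.

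From now on $\Pi=\DP(\alpha,G)$, with fixed precision $\alpha>0$ and a base distribution $G$ that may be discrete or continuous. We assume $F_0\ll G$. Then $F_0^n$ is absolutely continuous with respect to the prior predictive law. Hence, almost surely, $Z_n$ is finite and \eqref{eq:post} does not depend on the version of $m$.

\subsection{A bound on the effective likelihood}
Let $\Theta\subset\R^d$ be open and let $g:\mathcal X\times\Theta\to\R^d$ be measurable. We write $g_t=g(\cdot,t)$, $\dot g=\partial g/\partial t$ and $Fg_t=\int g_t\,\dd F$, and $|\cdot|$ is the Euclidean norm. Throughout this section we assume the following.
\begin{itemize}
\item[(E1)] $g$ is continuously differentiable in $t$, and $g$ and $\dot g$ are bounded on $\mathcal X\times K$ for every compact $K\subset\Theta$.
\item[(E2)] For $\Pi$-almost every $F$, the map $t\mapsto Fg_t$ is injective and has a zero $\theta(F)$.
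\end{itemize}
Say that $g$ is of \emph{positive type} if the polynomial $w\mapsto\det\sum_iw_i\dot g(x_i,t)$ has nonnegative coefficients, for every $t$ and every finite collection of points $x_i$. By the Cauchy--Binet formula this holds when $\dot g$ is symmetric positive semidefinite, and so for the gradient of any convex loss. It also holds when $\dot g$ is block triangular with such diagonal blocks, as in two-step estimation. Put
\[
k=2d+1\ \text{ if $g$ is of positive type},\qquad k=d^2+d+1\ \text{ otherwise},
\]
and define
\[
\gamma(t)=\sup\Big\{-\log\int\frac{F_0(\dd x)}{1+\lambda^\top g(x,t)}\ :\ \lambda\in\R^d,\ \inf_x\,\{1+\lambda^\top g(x,t)\}>0\Big\}\ \ge0 .
\]
This is the dual criterion familiar from minimum Hellinger distance estimation \citep{KOE}.

\begin{theorem}\label{thm:lik}
Let $n>k$ and $R\ge1$, and let $\mathcal E_R$ be the event that $\max_i(\dd F_0/\dd G)(X_i)\le R$. For every subjective prior $P$ and every Borel set $A\subset\Theta$,
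\[
\E_{F_0}\Big[\one_{\mathcal E_R}\int_Am\,\dd Q_n\Big]\le(en)^\alpha\Big(1+\frac{2n^2R}{\alpha}\Big)^k\int_Ae^{-(n-k)\gamma(t)}\,P(\dd t).
\]
\end{theorem}

When $Q_n$ and $Q$ have densities, the theorem bounds the expectation of their ratio, the \emph{effective likelihood}, at $Q$-almost every $t$. This includes the tails and the boundary of the parameter space. The right-hand side does not involve $Q$.

\subsection{Growing dimension and marginal inference}
Now let $d,\mathcal X,\Theta,g,G,F_0$ and $P$ depend on $n$, with $n\ge2k$. Let $c_0,C_0>0$ be constants, let $0<\delta_n\le n^{C_0}$, and put $U=\{t\in\Theta:|t-\theta_0|<\delta_n\}$.
\begin{itemize}
\item[(C1)] There are numbers $R_n\ge1$ such that the probability of $\mathcal E_{R_n}$ tends to one.
\item[(C2)] For all $x$ and $t$, we have $|g(x,t)|\le B_n$, $\ \mathrm{Cov}_{F_0}(g_t)\preceq C_0I_d$ and $|F_0g_t|\ge c_0\min(|t-\theta_0|,\delta_n)$.
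\item[(C3)] On $U$, the measure $P$ is at least $e^{-\beta_n}$ times Lebesgue measure, where $\beta_n\ge0$.
\item[(C4)] The operator norm of $\dot g$ is at most $n^{C_0}$ on $\mathcal X\times U$. With probability tending to one, the sample covariance matrix $\hat\Sigma(t)$ of the $g(X_i,t)$ satisfies $\hat\Sigma(t)\succeq n^{-C_0}I_d$ for all $t\in U$.
\end{itemize}
A prior may also be specified for a subvector $T_1$ of $\theta$ alone, so that $m$ depends only on $T_1$. In that case (C3) is required only of the prior for $T_1$, on the corresponding projection of $U$.

\begin{theorem}\label{thm:rate}
Assume (C1)--(C4), and put
\[
D_n=k\log(nR_n)+\beta_n,\qquad \epsilon_n=\sqrt{\frac{D_n}{n}}+\frac{B_nD_n}{n}.
\]
If $\epsilon_n=o(\delta_n)$, there is a constant $M$, depending only on $\alpha,c_0,C_0$, such that with probability tending to one $Z_n>0$ and
\[
Q_n^\star(|t-\theta_0|>M\epsilon_n)\le e^{-D_n}.
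\]
\end{theorem}

Suppose first that the model is fixed, that $g$ is bounded and that $\int\log^+(\dd F_0/\dd G)\,\dd F_0<\infty$. Then (C1) holds with $\log R_n=o(n)$. Conditions (C2) and (C4) hold with a small constant $\delta_n$ if $\theta_0$ is a well-separated zero of $F_0g_t$ at which $F_0\dot g_t$ and $\mathrm{Cov}_{F_0}(g_t)$ are nonsingular. The posterior is then consistent for every subjective prior whose density is bounded below near $\theta_0$, whatever its tails.

In growing dimension, suppose that $g$ is of positive type, that $R_n$ is at most polynomial in $n$, and that $\beta_n=O(d\log n)$. If $B_n$ is bounded, the rate is $\sqrt{d\log n/n}$. If the coordinates of $g$ are each of order one, so that $B_n\asymp\sqrt d$, then
\begin{equation}\label{eq:iso}
\epsilon_n\asymp\sqrt{\frac{d\log n}{n}}+\frac{d^{3/2}\log n}{n}.
\end{equation}
The next section shows that the second term cannot be removed.

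\section{The critical dimension}\label{sec:critical}
In this section $\theta(F)$ is the mean of a distribution on $\R^d$. The covariance of $\theta$ under $Q_n$ is the covariance of $(\alpha G+\sum_i\delta_{X_i})/(\alpha+n)$ divided by $\alpha+n+1$. In both models below, the proposal posterior therefore contracts at the parametric rate $\sqrt{d/n}$ whenever $d=o(n)$.

\subsection{Sharpness of the rate}
\begin{model}\label{mod:ball}
The set $\Theta=\mathcal X$ is the open ball of radius $\sqrt d$ about the origin, $G=F_0$ is uniform on it, and $g(x,t)=t-x$. Thus $\theta_0=0$. Let $\mathcal P$ be the class of priors $P\ge G/2$ with a Lebesgue density on $\Theta$.
\end{model}

\begin{theorem}\label{thm:sharp}
In Model~\ref{mod:ball}, let $\sqrt n\le d\le n^{1-a}$ for some $a>0$, and put $r_n=d^{3/2}\log n/n$. There are constants $M,c>0$ such that, in probability:
\begin{itemize}
\item[(i)] $Q_n^\star(|t|\le Mr_n)\to1$ for every sequence of priors in $\mathcal P$;
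\item[(ii)] $Q_n^\star(|t|\le cr_n)\to0$ for some sequence of priors in $\mathcal P$.
\end{itemize}
Hence the posterior is consistent for every sequence of priors in $\mathcal P$ if and only if $d^{3/2}\log n=o(n)$.
\end{theorem}

\subsection{An exact transition for ordinary priors}
The prior in Theorem~\ref{thm:sharp}(ii) is chosen to be unfavourable. Ordinary priors fail at the same power of $n$, as we now show for a normal base distribution. The estimating function is unbounded here, and the proof does not use Theorem~\ref{thm:rate}.

\begin{model}\label{mod:normal}
Let $G=\text{Normal}(0,I_d)$ and $F_0=\text{Normal}(\theta_0,\sigma^2I_d)$, where $0<\sigma\le1$ and $|\theta_0|\le C_0$. The subjective prior has a density $p$ such that $p_{\max}=\sup p$ and $p_{\min}=\inf_{|t|\le\log d}p(t)$ satisfy
\[
p_{\max}\le e^{\sqrt d}\,p_{\min},\qquad p_{\min}\ge n^{-C_0d}.
\]
\end{model}
For large $d$, this covers independent centred normal or Student priors of any fixed scale.

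\begin{theorem}\label{thm:phase}
Let $s_*\approx0.8586$ be the positive root of $\operatorname{artanh}s=3s/2$, and put
\[
\kappa_*=\frac{4}{3s_*(1-s_*^2)}\approx5.91 .
\]
In Model~\ref{mod:normal}, let $\sqrt n\le d=o(n)$.
\begin{itemize}
\item[(i)] If $\limsup d^3/(n^2\log n)<\kappa_*$, then $Q_n^\star(|t-\theta_0|>\varepsilon)\to0$ in probability for every $\varepsilon>0$.
\item[(ii)] If $\liminf d^3/(n^2\log n)>\kappa_*$, then $Q_n^\star(|t-\theta_0|\le c\sqrt{\log d})\to0$ in probability for some $c>0$.
\end{itemize}
\end{theorem}

The threshold does not depend on $\alpha$, $\sigma$ or $p$. Informally, the induced prior has a peak of width $\sqrt{\log d}$, and leaving the peak multiplies $m$ by $e^{cd}$. A single atom of weight $v$ moves the mean by $v\sqrt d$ and has posterior probability about $e^{-nv}$. The two effects balance when $n\sqrt{\log d/d}\asymp d$.

\section{Discussion and conclusion}
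For Dirichlet process proposals and smooth bounded estimating equations, consistency does not require a comparison between the subjective and induced priors. Nor does such a comparison protect against high dimension. In Model~\ref{mod:normal} with $P=\text{Normal}(0,I_d/2)$, the weighting function is bounded for each $d$, by \eqref{eq:qlow} below, and the proposal is consistent. The augmented posterior still fails above the threshold.

The results have limits. Convergence is in probability, and we do not prove asymptotic normality. Theorem~\ref{thm:rate} does not cover Dirichlet process mixtures or general unbounded estimating functions. Its term $k\log R_n$ can be of order $d^2$ when $G$ differs from $F_0$ in each of $d$ coordinates. We do not know whether that term, or the larger value of $k$ for equations not of positive type, is necessary.

\appendix
\section{Asymptotics}
In both appendices $c$ and $C$ are positive constants that may change from line to line. We write $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$.

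\subsection*{A volume inequality}
Densities of weighted sums can be read as volumes of sections of a simplex or cone, an idea from spline theory \citep{CS}. We combine it with Carath\'eodory's theorem.

\begin{lemma}\label{lem:vol}
Let $a_1,\dots,a_N\in\R^r\setminus\{0\}$, let $c_1,\dots,c_N,L>0$, and let $f\ge0$ be measurable on $\R^r$. Then
\[
\int_{\R_+^N}f\Big(\sum_iw_ia_i\Big)\one\Big[\sum_ic_iw_i\le L\Big]\dd w
\le\sum_I\frac{L^{N-|I|}}{(N-|I|)!\prod_{i\notin I}c_i}\int_{\R_+^I}f\Big(\sum_{i\in I}w_ia_i\Big)\dd w_I ,
\]
where the sum is over the sets $I$ for which $(a_i)_{i\in I}$ is a basis of the span of $a_1,\dots,a_N$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem for cones, $\sum_iw_ia_i$ lies in the cone generated by one of these bases. Consider the part of the integral where it lies in the cone of a given $I$, and fix $(w_i)_{i\notin I}$. There is a translation $w_I\mapsto w_I'$ with $\sum_iw_ia_i=\sum_{i\in I}w_i'a_i$, and membership of the cone means that $w_I'\ge0$. The integral over $w_I$ is therefore at most the integral on the right. The other coordinates lie in the simplex $\sum_{i\notin I}c_iw_i\le L$, whose volume is the stated coefficient.
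\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lik}}
\textit{Step 1: representation.} Let $H\sim\DP(\alpha,G)$. For $J\subset[n]=\{1,\dots,n\}$ and $w\in\R_+^J$, put
\[
w_0=1-\sum_{i\in J}w_i,\qquad F_w=w_0H+\sum_{i\in J}w_i\delta_{X_i},\qquad
N_J(A)=\E_H\int_{w_0>0}\one_A(\theta(F_w))\,w_0^{\alpha-1}\,\dd w_J .
\]
By conjugacy, $(\alpha)_jN_J$ is the proposal posterior of $\theta$ given $(X_i)_{i\in J}$, where $j=|J|$. The P\'olya urn law of $j$ observations is at least $\alpha^jG^j/(\alpha)_j$, and averaging a posterior over this law gives the prior. Hence
\begin{equation}\label{eq:urn}
\int N_J\,\dd G^j\le\alpha^{-j}Q .
\end{equation}
For the same reason, for $F_0^n$-almost every sample and every $J$, the measure $F_w$ has the property in (E2) for almost every $(H,w)$. Fix such a sample.

Let $\chi_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ about $0\in\R^d$, and let $\varphi\ge0$ be continuous with compact support in $\Theta$. If $F$ has the property in (E2), then by invariance of domain $t\mapsto Fg_t$ is a homeomorphism onto an open set containing $0$. A change of variables gives
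\begin{equation}\label{eq:area}
\int\varphi(t)\,\chi_\varepsilon(Fg_t)\,|\det F\dot g_t|\,\dd t\longrightarrow\varphi(\theta(F))\qquad(\varepsilon\to0),
\end{equation}
and shows that the left side is at most $\sup\varphi$. Define
\[
T_J(t)=\int_{w_0>0}\chi_\varepsilon(F_wg_t)\,|\det F_w\dot g_t|\,w_0^{\alpha-1}\,\dd w_J .
\]
By \eqref{eq:area} and dominated convergence,
\begin{equation}\label{eq:limit}
\int\varphi\,\dd N_J=\lim_{\varepsilon\to0}\E_H\int\varphi(t)T_J(t)\,\dd t .
\end{equation}

\textit{Step 2: reduction to at most $k$ observations.} Fix $\lambda\in\R^d$. By (E1), the set $O_\lambda=\{t:\inf_x\{1+\lambda^\top g(x,t)\}>0\}$ is open. For $t\in O_\lambda$ put $c_i(t)=1+\lambda^\top g(X_i,t)$, and let $L=1+\varepsilon|\lambda|$. Wherever the integrand of $T_{[n]}(t)$ is positive,
\[
\sum_{i=1}^nc_i(t)w_i\le F_w(1+\lambda^\top g_t)\le L .
\]
We claim that
\begin{equation}\label{eq:reduce}
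T_{[n]}(t)\le\sum_{|J|\le k}\frac{2^{|J|}L^{n-|J|}}{(n-|J|)!\prod_{i\notin J}c_i(t)}\,T_J(t).
\end{equation}
For fixed $H$ and $t$, the integrand is a function of $\sum_{i=1}^nw_ia_i$, where $a_i=(1,g(X_i,t),\dot g(X_i,t))$. So Lemma~\ref{lem:vol} gives \eqref{eq:reduce} with $k=d^2+d+1$.

Now let $g$ be of positive type. The matrix $H\dot g_t$ is a limit of convex combinations of values of $\dot g_t$. Thus $\det F_w\dot g_t$ is a homogeneous polynomial of degree $d$ in $(w_0,\dots,w_n)$ with nonnegative coefficients. Write it as $\sum_{|I_0|\le d}\Delta_{I_0}(w_0,w_{I_0})$, where $\Delta_{I_0}$ collects the monomials whose variables among $w_1,\dots,w_n$ are exactly those indexed by $I_0$. Fix $I_0$ and $w_{I_0}$. The corresponding term of the integrand is a function of $\sum_{i\in[n]\setminus I_0}w_i(1,g(X_i,t))$. Lemma~\ref{lem:vol} bounds its integral by integrals over weights supported on $J=I_0\cup I$, with $|I|\le d+1$. At these weights we again have $\Delta_{I_0}\le\det F_w\dot g_t$. Each $J$ arises from at most $2^{|J|}$ pairs $(I_0,I)$, which proves \eqref{eq:reduce} with $k=2d+1$.

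Taking $\varphi$ supported in $O_\lambda$, we deduce from \eqref{eq:limit} and \eqref{eq:reduce} that, as measures on $O_\lambda$,
\begin{equation}\label{eq:path}
Q_n(\dd t)\le(\alpha)_n\sum_{|J|\le k}\frac{2^{|J|}}{(n-|J|)!\prod_{i\notin J}c_i(t)}\,N_J(\dd t).
\end{equation}

\textit{Step 3: expectation.} Put $h_\lambda(t)=F_0\{(1+\lambda^\top g_t)^{-1}\}$ and $\nu=\E_{F_0}[\one_{\mathcal E_R}Q_n]$. In the term $J$ of \eqref{eq:path}, keep the restriction $(\dd F_0/\dd G)(X_i)\le R$ only for $i\in J$. The other observations are independent of $N_J$, so \eqref{eq:urn} gives
\[
\nu(\dd t)\le\sum_{j\le k}\binom nj\frac{(\alpha)_n}{(n-j)!}\Big(\frac{2R}{\alpha}\Big)^jh_\lambda(t)^{n-j}\,Q(\dd t)\qquad\text{on }O_\lambda .
\]
Since $(\alpha)_n/n!\le(en)^\alpha$, the coefficients sum to at most $C_n=(en)^\alpha(1+2n^2R/\alpha)^k$. The choice $\lambda=0$ shows that $\nu\ll Q$. For general $\lambda$ we get $\dd\nu/\dd Q\le C_nh_\lambda^{n-k}$ almost everywhere on $O_\lambda\cap\{h_\lambda\le1\}$. For each $t$, the admissible $\lambda$ form an open set on which $h_\lambda(t)$ is continuous. Taking the infimum over rational $\lambda$ therefore gives $\dd\nu/\dd Q\le C_ne^{-(n-k)\gamma}$ almost everywhere. Integrating $m\one_A$ completes the proof.\qed

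\subsection*{Proof of Theorem~\ref{thm:rate}}
As usual \citep{GGV}, we bound the numerator and denominator of \eqref{eq:post} separately.

\textit{Numerator.} Let $\mu=|F_0g_t|\in(0,B_n]$. Take $\lambda=sF_0g_t/\mu$ with $s=\min(\mu/C_0,1/B_n)/8$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
\[
h_\lambda(t)\le1-s\mu+2s^2(C_0+\mu^2)\le1-s\mu/2 .
\]
Thus $\gamma(t)\ge\min(\mu^2/C_0,\mu/B_n)/16$. For fixed $M\ge1$ and large $n$, (C2) now gives $(n-k)\gamma(t)\ge cMD_n$ whenever $|t-\theta_0|>M\epsilon_n$. Also $\log C_n\le CD_n$ and $D_n\to\infty$. By Theorem~\ref{thm:lik}, (C1) and Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:num}
\int_{|t-\theta_0|>M\epsilon_n}m\,\dd Q_n\le e^{-(cM-C)D_n}.
\end{equation}
This argument also applies to $m=1$. Hence $Q_n(U)\ge1/2$ with probability tending to one.

\textit{Denominator.} Work on the event in (C4). Fix $t\in U$ and put $a_i=(1,g(X_i,t))$. The determinant of $\sum_ia_ia_i^\top$ equals $n^{d+1}\det\hat\Sigma(t)$. By Cauchy--Binet, some set $I$ of size $d+1$ has $|\det(a_i)_{i\in I}|\ge n^{-C_0d/2}$. In $T_{[n]}(t)$, bound the determinant by $n^{C_0d}$ and change variables from $w_I$ to $\sum_iw_ia_i$. The factor $\chi_\varepsilon$ integrates to at most $1$, and $w_0^{\alpha-1}$ to at most $1/\alpha$. The remaining weights range over a set of volume at most $1/(n-d-1)!$. So $(\alpha)_nT_{[n]}(t)\le n^{Cd}$, and \eqref{eq:limit} gives
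\[
Q_n(A)\le n^{Cd}\,\mathrm{Leb}(A)\qquad\text{for all Borel }A\subset U .
\]
Let $A=\{t\in U:m(t)\le\eta\}$. Then $P(A)\le\eta$, so $\mathrm{Leb}(A)\le\eta e^{\beta_n}$ by (C3). If the prior is specified only for $T_1$, the same bound holds for the projection of $A$, and so $\mathrm{Leb}(A)\le\eta e^{\beta_n}(2n^{C_0})^d$. In either case $\eta=e^{-C'D_n}$ gives $Q_n(A)\le1/4$ for a suitable constant $C'$. Therefore
\[
Z_n\ge\eta\,Q_n(U\setminus A)\ge e^{-C'D_n}/4 .
\]
Combine this with \eqref{eq:num} and take $M$ large.\qed

\section{Details regarding Section~\ref{sec:critical}}
\subsection*{Preliminaries}
By stick-breaking \citep{Set}, the prior mean is $\sum_iW_iY_i$, where the $Y_i\sim G$ are independent of each other and of the weights. It can be written as $W_1Y_1+(1-W_1)\theta'$, with $W_1\sim\text{Beta}(1,\alpha)$, $Y_1$ and $\theta'\sim Q$ independent. Under $Q_n$,
\begin{equation}\label{eq:rep}
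\theta=V\theta''+(1-V)\theta_B,
\end{equation}
where $V\sim\text{Beta}(\alpha,n)$, $\theta''\sim Q$ and the Bayesian bootstrap mean $\theta_B$ are independent. The beta density shows that, for fixed $\eta>0$ and $1/n\le v\to0$,
\begin{equation}\label{eq:beta}
\Pr\{v<V<(1+\eta)v\}\ge n^{-C}e^{-(1+2\eta)nv}.
\end{equation}
Put $S=\sum_iW_i^2$ and $K=1/S$. The next estimate parallels the classical decay of Dickman's function, which governs the largest weight.

\begin{lemma}\label{lem:K}
As $\ell\to\infty$, $\ \log\Pr(K\ge\ell)\sim-\ell\log\ell$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$ and let $j=\lfloor(1-\eta)\ell\rfloor$. If $K\ge\ell$, then $W_1+\dots+W_j\le\sqrt{jS}\le\sqrt{1-\eta}$. The variable $-\alpha\log(1-W_1-\dots-W_j)$ is $\text{Gamma}(j,1)$, so this event has probability at most $C^j/j!$.

Next let $j=\lceil(1+\eta)\ell\rceil$. The density of $(W_1,\dots,W_j)$ is $\alpha^jw_0^{\alpha-1}/\prod_{i<j}(1-w_1-\dots-w_i)$, which is at least $\alpha^j/(\alpha)_j$ times the $\text{Dirichlet}(1,\dots,1,\alpha)$ density. Represent the latter by $j$ standard exponential variables and one $\text{Gamma}(\alpha,1)$ variable. With probability at least $c^j$, the exponentials all lie in $[1,1+\eta]$ and the gamma variable is at most $1$. The $j$ weights and the remainder are then at most $(1+\eta)/j$, which forces $S\le1/\ell$. So $\Pr(K\ge\ell)\ge c^j/(\alpha)_j$. Let $\ell\to\infty$ and then $\eta\to0$.
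\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Let $g_0$ be the value of the density of $G$ on the ball. Then $g_0\ge e^{-Cd}$, and $Q$ has density
\begin{equation}\label{eq:qball}
q(t)=g_0\,\E\Big[W_1^{-d}\,\one\big\{|t-(1-W_1)\theta'|<W_1\sqrt d\big\}\Big].
\end{equation}
Taking $W_1$ near $1$ shows that $q>0$ on $\Theta$. Thus every $P\in\mathcal P$ satisfies $P\ll Q$.

(i) Apply Theorem~\ref{thm:rate} with $k=2d+1$, $R_n=1$, $B_n=2\sqrt d$, $\delta_n=\sqrt d$ and $\beta_n=Cd$. The observations have covariance $dI_d/(d+2)$ and bounded sub-Gaussian norm. Their sample covariance is therefore consistent in operator norm when $d=o(n)$ \citep[Theorem 4.6.1]{Ver}, which gives (C4). Since $d\ge\sqrt n$, the second term of \eqref{eq:iso} dominates. It is $o(\delta_n)$ because $d\le n^{1-a}$.

(ii) Note that $a\le1/2$. Put $r=ar_n/100$ and $\eta=n^{-a/4}$, so that $r\le\eta\sqrt d$ for large $n$. Take
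\[
P=\tfrac12G+\tfrac12Q(\,\cdot\mid|t|>r).
\]
Since $\E(|\theta|^2\mid S)\le Sd$ under the prior, Markov's inequality and Lemma~\ref{lem:K} give
\[
Q(|t|\le\eta\sqrt d)\ge\tfrac12\Pr(K\ge2\eta^{-2})=e^{-o(d)}.
\]
Restrict \eqref{eq:qball} to the event $\{|\theta'|\le\eta\sqrt d,\ 2\eta<W_1<3\eta\}$. For $|t|\le r$ this gives $q(t)\ge g_0(3\eta)^{-d}e^{-o(d)}$, and so $m(t)\le n^{-ad/5}$ for large $n$. For $|t|>r$ we have $m(t)\ge1/2$.

In \eqref{eq:rep}, $\theta$ is $VW_1Y_1$ plus a term that does not involve $Y_1$. Put $v=4r/\sqrt d$. If $V>v$, $W_1\ge1/2$ and $|Y_1|\ge\sqrt d/2$, then $|VW_1Y_1|>r$, so at least one of $\pm Y_1$ gives $|\theta|>r$. By symmetry and \eqref{eq:beta},
\[
Q_n(|t|>r)\ge n^{-C}e^{-3nv}=n^{-C-0.12ad}.
\]
Hence $Q_n^\star(|t|\le r)\le2n^{C-0.08ad}\to0$ for every sample.\qed

\subsection*{The induced prior in Model~\ref{mod:normal}}
Here $Q$ is the law of $\sqrt S\,Z$, where $Z$ is a standard normal vector independent of $S$; compare \cite{Yam}. Its density is
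\[
q(t)=(2\pi)^{-d/2}e^{\Phi(|t|^2)},\qquad\Phi(u)=\log\E\big[K^{d/2}e^{-uK/2}\big].
\]
Define the increasing function $\psi(r)=\Phi(0)-\Phi(r^2)$, so that $m(t)=p(t)e^{\psi(|t|)}/q(0)$. Put $\rho=\sqrt{2\log d}$ and $f(b)=\frac12\log(1+b^2)$.

\begin{lemma}\label{lem:psi}
For each fixed $b\ge0$, $\ \psi(\rho b)=df(b)+o(d)$. For all large $d$, we have $q(0)\le d^{d/2}$ and
\[
\psi(\rho b)\le db^2\quad(b\ge0),\qquad\quad\psi(\rho b)\le d\log b+2d+C\rho^2b^2\quad(b\ge1).
\]
\end{lemma}
\begin{proof}
Let $Y=K\log d/d$. By Lemma~\ref{lem:K}, $\Pr(Y\ge y)=e^{-dy+o(d)}$ for fixed $y>0$. Moreover, for any $\eta>0$ and large $d$, $\Pr(Y\ge y)\le e^{-(1-\eta)dy}$ for all $y\ge1$. Laplace's method therefore gives, for fixed $v>-1$,
\[
\Phi(\rho^2v)=\frac d2\log\frac d{\log d}+d\sup_{y>0}\Big\{\frac12\log y-(1+v)y\Big\}+o(d)=\frac d2\log\frac{d}{e\rho^2(1+v)}+o(d).
\]
This proves the limit and shows that $\Phi(0)\le\frac d2\log(d/\rho^2)$ for large $d$. Since $\Phi$ is convex,
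\[
\psi(\rho b)\le2b^2\{\Phi(-\rho^2/2)-\Phi(0)\}=db^2\{\log2+o(1)\}\le db^2 .
\]
Finally, Lemma~\ref{lem:K} gives an $\ell_0$ such that $\Pr(\ell\le K\le2\ell)\ge e^{-2\ell\log\ell}$ for all $\ell\ge\ell_0$. For $u=\rho^2b^2\ge\rho^2$, take $\ell=\max(\ell_0,d/u)$. Then $2\ell\log\ell\le d$, so $\Phi(u)\ge\frac d2\log(d/u)-2d-\ell_0u$. Subtract this from the bound on $\Phi(0)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:phase}}
\textit{The constant.} Let $I(z)=(z^2-1)/2-\log z$, the large deviation rate of $|Z|/\sqrt d$. Define
\[
\Lambda_n=\frac{n\rho}{d^{3/2}},\qquad\Lambda_*=\sup_{b,z>0}\frac zb\{f(b)-I(z)\}.
\]
The supremum is positive. It is attained, because the positive superlevel sets are compact in $(0,\infty)^2$. At a maximizer, differentiation gives
\[
f(b)-I(z)=\frac{b^2}{1+b^2}=z^2-1 .
\]
Call this common value $s$. Substituting for $b$ and $z$ gives $\operatorname{artanh}s=3s/2$, which has a unique positive root by convexity, and $\Lambda_*^2=s_*(1-s_*^2)$.

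If $d^3/(n^2\log n)\to\kappa\in[0,\infty]$ along a subsequence, then $\Lambda_n^2\to4/(3\kappa)$. So we can fix a number $\Lambda$ with $\Lambda_*<\Lambda<\liminf\Lambda_n$ in case (i), and with $\limsup\Lambda_n<\Lambda<\Lambda_*$ in case (ii).

\textit{The data.} Put $y_i=X_i-\bar X$. Since $\log n=o(d)$ and $d=o(n)$, with probability tending to one,
\[
|\bar X-\theta_0|=o(1),\qquad\max_i|y_i|\le\{1+o(1)\}\sqrt d,\qquad\sum_iy_iy_i^\top\preceq2nI_d .
\]
We fix samples with these properties and put $C_1=C_0+1$. Both $\E|\theta_B-\bar X|^2$ and $\E|\theta-\bar X|^2$ tend to zero in \eqref{eq:rep}. In particular, for large $n$,
\begin{equation}\label{eq:Z}
Z_n\ge\frac{p_{\min}}{2q(0)}\ge n^{-Cd}.
\end{equation}

\textit{Proof of (ii).} Choose $b,z>0$ with $f(b)>I(z)+\Lambda b/z$. Put $v=\rho b/(z\sqrt d)$, so that $nv=\Lambda_nbd/z$. For small fixed $\eta$, write $\theta''=\sqrt S Z$ in \eqref{eq:rep} and consider the event
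\[
\sqrt S\ge1-\eta,\qquad z\le|Z|/\sqrt d\le z+\eta,\qquad v<V<(1+\eta)v,\qquad|\theta_B|\le C_1 .
\]
By independence and \eqref{eq:beta}, its probability is at least $\exp[-d\{I(z)+(1+2\eta)\Lambda b/z+o(1)\}]$. On it, $(1-2\eta)\rho b\le|\theta|\le\log d$ for large $n$. For small enough $\eta$, Lemma~\ref{lem:psi} then gives $Z_n\ge p_{\min}e^{2c^2d}/q(0)$ for some $c>0$. The same lemma gives $m\le p_{\max}e^{c^2d}/q(0)$ on $\{|t|\le c\rho\}$. Thus $Q_n^\star(|t|\le c\rho)\le e^{\sqrt d-c^2d}\to0$. As $\theta_0$ is bounded, (ii) follows.

\textit{Proof of (i), Step 1: a tail bound for the proposal.} Now $d=O(n^{2/3}\log^{1/3}n)$. Let $E_1,\dots,E_n$ be standard exponential and let $\Gamma\sim\text{Gamma}(\alpha,1)$, all independent. We can realize \eqref{eq:rep} as
\[
\Big(\Gamma+\sum_iE_i\Big)(\theta-\bar X)=\Gamma(\sqrt SZ-\bar X)+\sum_iE_iy_i=:N .
\]
The first factor is independent of $\theta$ and exceeds $n$ with probability bounded away from zero. So $Q_n(|t-\bar X|\ge r)\le C\Pr(|N|\ge nr)$. Put
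\[
\zeta=\max(1,|Z|/\sqrt d),\qquad A=\Gamma+\sum_i(E_i-\log n)_+,\qquad N_0=\sum_i\min(E_i,\log n)\,y_i .
\]
Then $|N|\le\{1+o(1)\}A\zeta\sqrt d+|N_0|$. The variable $A$ is independent of $\zeta$, and $\E e^{sA}\le(1-s)^{-\alpha}e^{s/(1-s)}$ for $0<s<1$. The vector $N_0$ has mean zero because $\sum_iy_i=0$. Hoeffding's inequality on a $1/2$-net of the unit sphere, of size at most $5^d$, gives $\Pr(|N_0|\ge\eta\varepsilon n)\le e^{-cn/\log^2n}$ for fixed $\eta,\varepsilon>0$. Choose $s$ and $\eta$ with $s(1-\eta)\liminf\Lambda_n>\Lambda$. Since $n\rho/\sqrt d=\Lambda_nd$, we obtain, for all $b\ge\varepsilon/\rho$,
\begin{equation}\label{eq:tail}
Q_n(|t-\bar X|\ge\rho b)\le C\,\E e^{-\Lambda bd/\zeta}+Ce^{-cn/\log^2n}.
\end{equation}
We shall also use Chernoff's bound $\Pr(\zeta\ge z)\le e^{-dI(z)}$ for $z\ge1$.

\textit{Step 2: the region $|t|\le T$, where $T=\sqrt d\log n$.} We show that
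\begin{equation}\label{eq:mid}
\int_{|t-\bar X|\ge\varepsilon,\ |t|\le T}e^{\psi(|t|)}\,Q_n(\dd t)\le e^{-cd/\rho}.
\end{equation}
Cover the region by $O(\log n)$ shells $b\le|t-\bar X|/\rho\le b'$ and apply \eqref{eq:tail} to each. The last term of \eqref{eq:tail} is negligible, because $\psi(T)=O(d\log^2n)=o(n/\log^2n)$ by Lemma~\ref{lem:psi}. For the first term, fix a small $b_0$ and a large $b_1$, and consider three ranges.

For $\varepsilon/\rho\le b\le b_0$, take $b'=2b$. On the shell, $|t|\le(2+C_1/\varepsilon)\rho b$. If $b_0$ is small enough, then $\psi(|t|)\le(2+C_1/\varepsilon)^2db^2\le\Lambda bd/4$ and
\[
\E e^{-\Lambda bd/\zeta}\le e^{-\Lambda bd/2}+e^{-dI(2)}\le2e^{-\Lambda bd/2}.
\]
The shell contributes at most $Ce^{-\Lambda\varepsilon d/(4\rho)}$.

For $b_1\le b\le2T/\rho$, again take $b'=2b$. On the shell, $\psi(|t|)\le d\log(3b)+2d+C\rho^2b^2$. Uniformly in this range, $\rho^2b^2\le b^{2/3}\rho^{2/3}(2T)^{4/3}=o(db^{2/3})$. Splitting at $\zeta=b^{1/3}$ gives
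\[
\E e^{-\Lambda bd/\zeta}\le e^{-\Lambda db^{2/3}}+e^{-db^{2/3}/4}
\]
for large $b_1$. If $b_1$ is large enough, the shell contributes at most $e^{-d}$.

For fixed $b\in[b_0,b_1]$, Chernoff's bound and a finite partition of the range of $\zeta$ give
\[
\E e^{-\Lambda bd/\zeta}\le e^{-dJ(b)+o(d)},\qquad J(b)=\min_{z\ge1}\{\Lambda b/z+I(z)\}.
\]
Since $\Lambda>\Lambda_*$, we have $J(b)>f(b)$. Both functions are continuous, so $[b_0,b_1]$ has a fixed finite partition into intervals $[b,b']$ with $J(b)>f(b')$. By Lemma~\ref{lem:psi} and monotonicity, $\psi(\rho b'+C_1)=df(b')+o(d)$. Each of these shells contributes at most $e^{-cd}$.

This proves \eqref{eq:mid}. By \eqref{eq:Z}, the region in \eqref{eq:mid} has $Q_n^\star$-probability at most $2e^{\sqrt d-cd/\rho}\to0$.

\textit{Step 3: the region $|t|>T$.} Here $|\theta_B|\le|t|/2$ and $|t|^2\ge4d$. With $y=(1+V)/(2V)\ge1$, we have $|t-(1-V)\theta_B|\ge Vy|t|$ and $1/V\le e^{2(y-1)}$. The function $S\mapsto S^{-d/2}e^{-y^2|t|^2/(2S)}$ increases on $(0,1]$. By \eqref{eq:rep}, the density $q_n$ of $Q_n$ therefore satisfies
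\[
(2\pi)^{d/2}q_n(t)\le\E e^{2d(y-1)-y^2|t|^2/2}\le e^{-|t|^2/2}\,\E e^{-(1-V)|t|^2/4},
\]
where we used $y^2\ge2y-1$ and $y-1\ge(1-V)/2$. In the other direction, $S\ge W_1^2$ gives, for $|t|\ge1$,
\begin{equation}\label{eq:qlow}
(2\pi)^{d/2}q(t)\ge e^{-(|t|^2+1)/2}\Pr(K\le1+|t|^{-2})\ge c\,|t|^{-2\alpha}e^{-|t|^2/2}.
\end{equation}
Consequently
\[
\sup_{|t|>T}\frac{q_n(t)}{q(t)}\le C\,\E\big[(1-V)^{-\alpha}e^{-(1-V)T^2/8}\big]\le e^{-cT^2}.
\]
The last step follows from the Cauchy--Schwarz inequality, since $\E(1-V)^{-2\alpha}$ is bounded, $\Pr(V>1/2)\le e^{-cn}$ and $T^2=o(n)$. Integrating against $p$ and using \eqref{eq:Z}, we get $Q_n^\star(|t|>T)\le n^{Cd}e^{-cd\log^2n}\to0$. Together with Step 2 and $|\bar X-\theta_0|\to0$, this proves (i).\qed

\end{document}
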